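# Does Bias Reversal Survive Estimation? Exact Finite-Sample Results and Their Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Rambachan and Roth showed that when a discriminating decision-maker controls which labels are recorded, more discrimination against a group makes the population regression function more favorable to that group. They left finite samples open. We prove that this *bias reversal* holds exactly, at every sample size and in first-order stochastic dominance, for nearest-neighbor learners on any metric space and under a broad class of losses. Their theorem is the large-sample limit. We then determine how accurate a bias-reversing learner can be. For every finite model class, we construct a learner that reverses bias in all populations, and we prove a matching lower bound on its high-confidence error. For smooth risk functions, reversal costs nothing in the rate of convergence up to two derivatives, and further derivatives cannot be exploited. For logistic-type models with $d$ features, it raises the required sample size from linear to exponential in $d$.

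## 1 Introduction

Algorithms are often trained on outcomes that a human chose to reveal. A search reveals whether a pedestrian carries contraband, and a loan reveals whether a borrower repays. When the human discriminates, one might expect the algorithm to discriminate in the same direction. Rambachan and Roth [1] proved that the opposite can happen. Police who apply a lower search threshold to one group add low-risk members of that group to the data, which lowers the group's expected label at every value of the features.

Their theorem concerns a conditional expectation, and they name finite samples and other loss functions as open directions. The gap matters because discrimination changes the number and location of the labels as well as their mean. Even the sample average can lead an automated rule to search a group more often as the police become more biased against it.

In this paper, we ask which estimated algorithms reverse bias. Our requirement is that, for every individual and every cutoff, the probability of being flagged by the trained algorithm falls as the police become more biased. We obtain three results.

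First, nearest-neighbor learners meet this requirement at every sample size, with no assumption on the population (Theorem 1). This contains the main theorem of [1] as a limit. Second, for any finite class of models, there is a learner that meets the requirement and whose error is bounded by a one-sided modulus of continuity of the class (Theorem 2). Third, any learner that is appreciably more accurate must inherit bias in some population (Theorem 3).

The intuition for the last result is as follows. Suppose a candidate model predicts high risk for one individual, and the data contradict it only because it predicts too little risk for others. More biased police could add low-risk searches until that model fits. An accurate learner would then predict high risk for the individual. To reverse bias, it must already do so before those searches are added. It may therefore discard a model for predicting too much risk, but not for predicting too little.

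Our work belongs to the literature on selective labels [2]. Research since [1] has studied fairness over sets of good models [3], identification of fairness–accuracy frontiers [4], and retraining [5]. A related literature asks how the values of selected units respond to thresholds and noise [6, 7, 8]. Its comparisons, including the stochastic dominance result of [8], concern the selected population rather than the sampling distribution of a predictor. Monotone learning [9] asks that expected loss fall with the sample size, which is a different requirement. We know of no earlier finite-sample theorem on bias reversal.

Several of our tools are borrowed. Weighted nearest-neighbor rules are studied in [10], and our proof for them uses a pairwise interchange argument of the kind found in [11]. Our second learner combines estimation by testing [12] with exponential supermartingales [13]. Describing minimax error by a modulus of continuity follows [14]. Positive linear approximations are known to saturate at second order [15], and local methods with nonnegative weights suffer in high dimensions [16]. Our lower bounds establish analogous limits for all bias-reversing learners, linear or not.

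The results have limits. The learner in Theorem 2 is randomized, enumerates the model class, and uses the features of unsearched individuals. Its accuracy guarantee needs search rates bounded away from zero. Our lower bounds concern reversal for every individual in every population, so they do not conflict with the aggregate reversal found in the simulations of [1].

Section 2 sets out the model and Section 3 gives the main results. Section 4 covers extensions, and Section 5 applies the results to two standard model classes. Longer proofs are in the Appendix.

## 2 A Model of Biased Decisions in Finite Samples

We use the model of [1] and its language of police searches. Until Section 4.3, the algorithm is trained separately on each group. The records of the favored group do not depend on the level of bias, so we describe only the disadvantaged group.

### 2.1 The population

An individual has recorded features $X\in\mathcal X$, further features $U$ seen only by the police, and a label $Y\in\{0,1\}$ indicating contraband. The individual's *risk* is $\mu=\mathbb E[Y\mid X,U]$. A *population* is a joint distribution of $(X,U,Y)$. We write $\nu$ for the distribution of $X$ and $\|\cdot\|$ for the norm of $L^2(\nu)$. All functions are measurable, and inequalities between functions are pointwise.

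### 2.2 Search decisions

Fix a search cost $c>0$. Police with bias $\tau\ge0$ search according to
$$S=1\{\mu\ge c-\tau\}.$$
The *search rate* and the *hit rate* are
$$p(x)=\mathbb P(S=1\mid X=x),\qquad m(x)=\mathbb E[Y\mid X=x,S=1].$$
Theorem 1 of [1] states that $m(x)$ is weakly decreasing in $\tau$ wherever $p(x)>0$.

### 2.3 The estimation problem

The data are $(X_i,S_i,S_iY_i)$ for $N$ independent individuals. A *learner* maps the data, and possibly an independent random seed, to a function $\hat m:\mathcal X\to[0,1]$. Given $\nu$, the law of the data and seed depends only on $(p,m)$. We denote it by $Q_{p,m}$.

**Definition.** A learner *reverses bias* if, for every population, every $x\in\mathcal X$ and every cutoff $s$, the probability $\mathbb P(\hat m(x)\ge s)$ is weakly decreasing in $\tau$. Otherwise it *inherits bias* in some population.

Under reversal, the expected prediction at every $x$ falls with $\tau$. So does the expected fraction of the group searched by any automated rule $1\{\hat m(x)\ge s\}$.

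The sample average fails this requirement. Take a single feature value and numbers $0<s<q_2<q_1<\min(c,1)$. Let the risk be $q_1$ with probability $1/N$ and $q_2$ otherwise. At threshold $q_1$, the data contain exactly one label, a zero, with probability tending to $(1-q_1)/e$. The probability that the average reaches $s$ is therefore bounded away from one. At the more biased threshold $q_2$, that probability tends to one.

## 3 Main results

### 3.1 Bias reversal at every sample size

Both of our positive results start from one observation. Condition on all the pairs $(X_i,U_i)$, so that the labels are independent with means $\mu_i$. An increase in $\tau$ adds individuals to the searched set, and we may add them one at a time in decreasing order of risk. Reversal therefore follows from this property:

> **(E)** If $j\notin I$ and $\mu_j\le\mu_i$ for all $i\in I$, then enlarging the searched set from $I$ to $I\cup\{j\}$ does not raise the conditional probability that $\hat m(x)\ge s$.

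Let $\mathcal X$ be a metric space. List the labels of the searched individuals as $Y_{(1)},Y_{(2)},\dots$ in order of distance from $x$, breaking ties by index. Pad the list with ones to length $N$. For fixed weights $w_1\ge\dots\ge w_N\ge0$ summing to one, the *nearest-neighbor learner* is
$$\hat m(x)=\sum_{k=1}^Nw_kY_{(k)}.$$
It uses only searched records. Equal weights on the first $K$ positions give the usual $K$-nearest-neighbor rule, for which the padding matters only if there are fewer than $K$ labels.

**Theorem 1.** *For every $N$, the nearest-neighbor learner reverses bias. So does the learner that reports the largest minimizer over $y\in[0,1]$ of $\sum_kw_k\,\ell(y,Y_{(k)})$, for any continuous loss $\ell$ such that $\ell(y,1)-\ell(y,0)$ is weakly decreasing in $y$.*

*Proof.* We verify (E). Let $q_1,\dots,q_N$ be the conditional means of the padded list for $I$, and let $t=\mu_j$. Then $t\le q_k$ for all $k$. Adding $j$ inserts $t$ at some position and deletes the last entry. Equivalently, we replace the last entry by $t$ and then move it left by adjacent swaps.

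The replacement lowers the weighted sum stochastically. A swap changes two adjacent means from $(q,t)$ to $(t,q)$, where $q\ge t$ and the two weights satisfy $w\ge w'$. The probabilities of the label pairs $(0,0)$ and $(1,1)$ are unchanged. Probability
$$q(1-t)-t(1-q)=q-t\ge0$$
moves from $(1,0)$ to $(0,1)$, that is, from a contribution of $w$ to one of $w'$. The other terms are independent of this pair, so each swap also lowers the sum stochastically.

For a general loss, let $D(y)=\ell(y,1)-\ell(y,0)$ and $R_q(y)=\ell(y,0)+qD(y)$. The learner reports the largest minimizer $y_q$ of $R_q$ at $q=\hat m(x)$. If $q<q'$ and $y_q>y_{q'}$, then
$$R_{q'}(y_q)-R_{q'}(y_{q'})=R_q(y_q)-R_q(y_{q'})+(q'-q)\big(D(y_q)-D(y_{q'})\big)\le0,$$
which contradicts the choice of $y_{q'}$. Thus $y_q$ is weakly increasing in $q$, and stochastic dominance is preserved. $\Box$

To recover Theorem 1 of [1], condition the population on $X=x$ and average the first $\lfloor\sqrt N\rfloor$ labels. If $p(x)>0$, then $\mathbb E[\hat m(x)]\to m(x)$. Each term of this sequence is weakly decreasing in $\tau$, so the limit is too.

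### 3.2 Bias reversal for arbitrary model classes

Nearest neighbors make no use of a model. Suppose now that the data scientist has a nonempty finite class $\mathcal F$ of functions from $\mathcal X$ to $[0,1]$. It could be a discretized family of regressions, trees or networks, and it need not contain $m$.

Following the intuition in the introduction, our learner discards models that predict too much risk and reports the largest remaining prediction. To describe its accuracy, define
$$\underline m(x)=\max\{f(x):f\in\mathcal F,\ f\le m\},$$
$$\overline m_\varepsilon(x)=\max\{f(x):f\in\mathcal F,\ \|(f-g)_+\|\le\varepsilon\text{ for all }g\in\mathcal F\text{ with }g\ge m\},$$
where an empty maximum is zero. When $m\in\mathcal F$, these reduce to $\underline m=m$ and
$$\overline m_\varepsilon(x)=\max\{f(x):f\in\mathcal F,\ \|(f-m)_+\|\le\varepsilon\}.\tag{1}$$

**Theorem 2.** *For every $\mathcal F$, $N$ and $\delta\in(0,1)$, there is a learner with the following properties.*

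1. *It reverses bias.*
2. *For every $\eta>0$ and every population and bias level with $p\ge\eta$, with probability at least $1-\delta$,*
$$\underline m(x)\le\hat m(x)\le\overline m_{\varepsilon_1}(x)\quad\text{for all }x,\qquad\text{where }\ \varepsilon_1^2=\frac{50\log(16N^2|\mathcal F|^2/\delta)}{\eta^2N}.$$

*Proof.* See Appendix A.1. $\Box$

Part 1 is exact and holds however badly $\mathcal F$ is misspecified. The learner does not need to know $c$, $\tau$, $\nu$ or $\eta$.

The difficulty is that a new search with risk $t$ counts in favor of a model wherever the model predicts less than $t$. We would like to test each model $f$ only on the set $\{f\ge t\}$, but $t$ is unknown. We therefore test $f$ on $\{f\ge u\}$ for many levels $u$. Each test is paired with a second one, which certifies that some searched individuals have risk below $u$. When $u\ge t$, the new search lowers both test statistics on average. When $u<t$, the certificate is almost never issued.

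### 3.3 Bias inheritance for more accurate learners

We now show that the envelope (1) is unavoidable. The first step is that any pointwise reduction in hit rates can be caused by an increase in bias, provided searches are not too frequent.

**Lemma 1.** *Let $0<\kappa<1/2$, $t=\min(c,\kappa)$ and $t'=\kappa t$. Let $\kappa\le f\le g\le1-\kappa$ and $0<p\le\kappa$ be functions on $\mathcal X$, and set*
$$p'=p\,\frac{g-t'}{f-t'}.$$
*Then $p\le p'\le1$. For any $\nu$, a single population generates $Q_{p,g}$ at bias $c-t$ and $Q_{p',f}$ at the larger bias $c-t'$.*

*Proof.* We have $1\le(g-t')/(f-t')\le(1-\kappa)/(\kappa-\kappa^2)=1/\kappa$, which gives the bounds on $p'$. Given $X=x$, let the risk equal $g(x)$, $t'$ or $0$ with probabilities $p(x)$, $p'(x)-p(x)$ and $1-p'(x)$. Threshold $t$ selects the first type. Threshold $t'$ selects the first two types, whose hit rate is $t'+p(g-t')/p'=f$. $\Box$

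**Theorem 3.** *Let the functions in $\mathcal F$ take values in $[\kappa,1-\kappa]$, and let $0<\eta\le\kappa<1/2$. Fix $\nu$, $x$, $a\ge0$ and $\delta\in(0,1)$. Suppose a learner reverses bias and rarely underpredicts, in the sense that*
$$Q_{p,f}\big(\hat m(x)<f(x)-a\big)\le\delta\quad\text{for all }f\in\mathcal F\text{ and all }p\ge\eta.$$
*Then for every $m\in\mathcal F$ and every search rate with $\eta\le p\le\kappa$,*
$$Q_{p,m}\big(\hat m(x)\ge\overline m_{\varepsilon_0}(x)-a\big)\ge1-\delta^{1/4},\qquad\text{where }\ \varepsilon_0^2=\frac{\log(1/\delta)}{4N}.$$

*Proof.* Let $f$ attain the maximum in (1) at $\varepsilon_0$. Put $g=\max(f,m)$ and $\mathcal E=\{\hat m(x)<f(x)-a\}$. By Lemma 1 and reversal,
$$Q_{p,g}(\mathcal E)\le Q_{p',f}(\mathcal E)\le\delta.$$
Since $p/(g(1-g))\le1/(1-\kappa)\le2$, the second moment of $dQ_{p,m}/dQ_{p,g}$ under $Q_{p,g}$ is
$$\left(1+\int\frac{p\,(g-m)^2}{g(1-g)}\,d\nu\right)^N\le\exp\big(2N\|(f-m)_+\|^2\big)\le\delta^{-1/2}.$$
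The Cauchy–Schwarz inequality gives $Q_{p,m}(\mathcal E)\le(\delta\cdot\delta^{-1/2})^{1/2}=\delta^{1/4}$. $\Box$

The same envelope thus appears in both directions, for each hit rate and each individual. To state the minimax consequence, define the one-sided modulus
$$\omega_x(\varepsilon)=\max\{f(x)-g(x):f,g\in\mathcal F,\ \|(f-g)_+\|\le\varepsilon\}.$$
Let $a^*(x)$ be the infimum of the numbers $a$ for which some bias-reversing learner satisfies $Q_{p,m}(|\hat m(x)-m(x)|>a)\le\delta$ for all $m\in\mathcal F$ and $p\ge\eta$.

**Corollary 1.** *For $\mathcal F$ and $\eta$ as in Theorem 3 and $\delta\le1/4$,*
$$\tfrac12\,\omega_x(\varepsilon_0)\le a^*(x)\le\omega_x(\varepsilon_1).$$
*If $\delta\le1/(4N|\mathcal F|)$, then $\varepsilon_1\le25\,\varepsilon_0/\eta$.*

*Proof.* The upper bound follows from Theorem 2. For the lower bound, note that $\delta+\delta^{1/4}<1$. Under $Q_{\kappa,m}$, the events $\hat m(x)\le m(x)+a$ and $\hat m(x)\ge\overline m_{\varepsilon_0}(x)-a$ therefore intersect. Hence $2a\ge\overline m_{\varepsilon_0}(x)-m(x)$ for every $m\in\mathcal F$. Finally, $\delta\le1/(4N|\mathcal F|)$ implies $\log(16N^2|\mathcal F|^2/\delta)\le3\log(1/\delta)$, so $\varepsilon_1^2\le600\,\varepsilon_0^2/\eta^2$. $\Box$

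At such confidence levels, the two radii agree up to a factor that depends only on $\eta$. For larger $\delta$, they differ by a further factor of order at most $\sqrt{\log(4N|\mathcal F|)}$. The classical modulus [14] would use $\|f-g\|$ in place of $\|(f-g)_+\|$. This replacement is the price of reversal. Table 1 collects the results.

**Table 1: Summary of learners**

| Learner | Comparative static |
|---|---|
| Sample average | Inheritance in some population |
| Nearest neighbors | Reversal at every $N$ |
| Learner of Theorem 2, with error at most $\omega_x(\varepsilon_1)$ | Reversal at every $N$ |
| Any learner with error below $\omega_x(\varepsilon_0)/2$ | Inheritance in some population |

## 4 Extensions

### 4.1 When discrimination removes labels

In hiring or lending, discrimination raises the threshold applied to the disadvantaged group. As noted in [1], this corresponds to $\tau<0$. The reduction to (E) does not use the sign of $\tau$. For the learners of Theorems 1 and 2, a more biased employer therefore produces stochastically higher predictions of the group's productivity.

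### 4.2 Noisy risk assessments

Suppose the police search when $\mu+\zeta\ge c-\tau$. Proposition 1 of [1] states that $m(x)$ is still weakly decreasing in $\tau$ if, given $X$, the noise $\zeta$ is independent of $(U,Y)$ and has a strictly increasing hazard rate. This result has a finite-sample version for discrete features, but not for general ones.

**Proposition 1.** *Consider populations with noise of this kind.*

1. *If $\mathcal X$ is finite, the learner that averages the first $K$ labels observed at $x$, padded with ones, reverses bias.*
2. *Let $\nu$ be uniform on $[0,1]$ and fix $x$. Suppose a sequence of learners satisfies $\hat m(x)\to m$ in probability whenever $p>0$ and $m$ are constant. Then for all large $N$ it inherits bias in some population with mean-zero Gaussian noise whose variance depends on $X$.*

*Proof.* For part 1, the number of labels at $x$ increases stochastically with $\tau$. Given that number, the labels are independent with mean $m(x)$, which decreases with $\tau$ by the cited proposition. We can couple the counts monotonically and generate the labels from common uniform variables. Every entry of the padded list then weakly falls.

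For part 2, fix $0<q<\min(c,1)$ and split $[0,1]$ into $J$ equal intervals. Assign each interval one of two types by an independent fair coin. The first type has risk $0$ and noise variance $J$. The second has risk $q$ and noise variance $1/J$.

Let $J\to\infty$ with $N$ fixed. The sampled individuals lie in distinct intervals with probability tending to one. Averaged over the coins, the law of the data therefore converges in total variation to $Q_{1/4,\,0}$ at threshold $c$, and to $Q_{3/4,\,2q/3}$ at threshold $q/2$. For large $N$, the event $\hat m(x)\ge q/3$ has probability below $0.01$ under the first limit and above $0.99$ under the second. So for large $J$, some assignment of types makes its probability rise by more than $0.9$ when the bias increases. $\Box$

### 4.3 Training without group membership

Suppose the $N$ individuals come from both groups and a single algorithm is trained on all of them. Group membership may be included in $X$ or left out.

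**Proposition 2.** *For $\tau\ge0$, Theorems 1 and 2 hold for the pooled data, with $\nu$, $p$ and $m$ defined in the pooled population.*

*Proof.* An individual who enters when the bias rises from $\tau$ has risk below $c-\tau\le c$. Every searched member of the favored group has risk at least $c$. The reduction to (E) therefore still applies, and the rest of both proofs is unchanged. $\Box$

Group-blind predictions for the disadvantaged group thus fall, whether or not group membership can be inferred from $X$. Predictions for the favored group weakly fall too, so the proposition does not sign the gap between the groups.

## 5 Application: Smooth and High-Dimensional Models

### 5.1 Smooth hit rates

Let $\nu$ be uniform on $[0,1]^d$. For $\beta>0$, put $k=\lceil\beta\rceil-1$. Let $\mathcal H_\beta$ consist of the functions into $[1/4,3/4]$ whose partial derivatives up to order $k$ are bounded by one, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant one. We measure the largest error over the interior cube $\mathcal D=[1/4,3/4]^d$. For unrestricted learners, the optimal rate is $(\log N/N)^{\beta/(2\beta+d)}$ [17].

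**Corollary 2.** *Fix $\beta$, $d$ and $0<\eta\le1/4$, and let $\gamma=\min(\beta,2)$. As $N\to\infty$,*
$$\inf_{\hat m\text{ reverses bias}}\ \sup_{m\in\mathcal H_\beta,\ p\ge\eta}\ \mathbb E\sup_{x\in\mathcal D}|\hat m(x)-m(x)|\ \asymp\ \left(\frac{\log N}{N}\right)^{\gamma/(2\gamma+d)}.$$

*Proof.* See Appendix A.2. $\Box$

For $\beta\le2$, exact reversal leaves the optimal rate unchanged, including its logarithm. For $\beta>2$, every rate-optimal learner inherits bias in some population at all large sample sizes.

### 5.2 Many features

Let $\nu$ be uniform on $\{-1,1\}^d$. Fix a weakly increasing, nonconstant link $\psi:\mathbb R\to[1/4,3/4]$, such as the logistic function clipped to this range. Consider the hit rates $m_{\alpha,\theta}(x)=\psi(\alpha+\theta\cdot x)$. This class has VC-subgraph dimension $O(d)$. By standard bounds [18], least squares achieves $\mathbb E\|\hat m-m\|^2=O(\eta^{-1}\sqrt{d/N})$, so $O(d)$ observations suffice for any fixed accuracy.

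**Proposition 3.** *There is a constant $b>0$, depending only on $\psi$, such that if $N\le b\,e^{d/8}$, every bias-reversing learner satisfies*
$$\sup_{\alpha,\ \theta,\ p\ge1/16}\mathbb E\|\hat m-m_{\alpha,\theta}\|^2\ge b.$$
*This remains true if reversal is required only of the expected predictions $\mathbb E[\hat m(x)]$.*

*Proof.* See Appendix A.3. $\Box$

Here the price of reversal is exponential, even though the error is averaged over the population.

## 6 Conclusion

Bias reversal does not require an infinite sample. It holds exactly for nearest-neighbor rules, and a learner can be designed to satisfy it for any finite model class. It does restrict how a learner may use its model, and the one-sided modulus measures that restriction. The restriction leaves the optimal rate intact for functions with up to two derivatives, but it is severe in high-dimensional index models. Whether a deployed algorithm reverses bias therefore depends on the estimation method, in addition to the choices of label and sample identified in [1].

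## Appendix A: Remaining Proofs

### A.1 Proof of Theorem 2

We use three standard facts [19].

- *Hoeffding.* A variable $\xi$ confined to an interval of length $h$ satisfies $\mathbb Ee^{\xi-\mathbb E\xi}\le e^{h^2/8}$. A sum of independent such variables deviates from its mean by $y$ in a given direction with probability at most $\exp(-2y^2/\sum_ih_i^2)$.
- *Chernoff.* A sum of independent $[0,1]$-valued variables with total mean $M$ is at most $M/2$ with probability at most $e^{-M/8}$.
- *Chebyshev's association inequality.* For nonnegative, weakly decreasing functions of one real random variable, the mean of the product is at least the product of the means.

**The learner.** Let $L=\log(16N^2|\mathcal F|^2/\delta)$ and $G=\{0,1/N,\dots,1\}$. For $v:\mathcal X\to[0,1]$, put
$$|v|_N^2=\sum_{i=1}^Nv(X_i)^2,\qquad h_i=\frac{\sqrt L\,v(X_i)}{|v|_N},$$
with $h_i=0$ if $|v|_N=0$. Then $\sum_ih_i^2\le L$, and the $h_i$ do not depend on who is searched.

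For a searched set $I$ and a function $b:\mathcal X\to[0,1]$, define
$$T_I(b,v)=\exp\Big\{L+\sum_{i\in I}\Big(h_i\big(Y_i-b(X_i)\big)-\frac{h_i^2}{8}\Big)\Big\}.$$
For $f,g\in\mathcal F$ and $u\in G$, let
$$A_I(u,g)=T_I\big(u,(u-g)_+\big),\qquad B_I(f,u,g)=T_I\big(f,(f-g)_+1\{f\ge u\}\big),$$
$$W_I(f)=\min\Big\{1,\ \min_{u\in G,\ g\in\mathcal F}\big[A_I(u,g)+B_I(f,u,g)\big]\Big\}.$$

The learner has two branches.

- With probability $1-\delta/2$, it retains each $f\in\mathcal F$ independently with probability $W_I(f)$. It reports the pointwise maximum of the retained functions, or zero if none is retained.
- With probability $\delta/2$, it draws $i$ uniformly from $\{1,\dots,N\}$ and reports the constant $1\{i\notin I\}$.

The second branch supplies a small strict decrease with each new search, which absorbs the errors of the tests.

**Lemma 2.** *The statistic $T_I$ has the following properties.*

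*(a) Condition on all $(X_i,U_i)$. Let $j\notin I$, and suppose $v(X_j)=0$ or $\mu_j\le b(X_j)$. Then $T_{I\cup\{j\}}(b,v)/T_I(b,v)$ is a weakly increasing function of $Y_j$ with mean at most one.*

*(b) Condition on information that determines $I$ and all $X_i$. If the labels in $I$ are then independent with means at least $b(X_i)$, then $\mathbb P(T_I(b,v)<1)\le e^{-L}$.*

*(c) Condition on all $X_i$, and let $I=\{i:S_i=1\}$. If $p\ge\eta$, $v\le(b-m)_+$ and $|v|_N\ge\rho:=3\sqrt L/\eta$, then $\mathbb P(T_I(b,v)>e^{-L})\le e^{-2L}$.*

*Proof.* Part (a) follows from Hoeffding's exponential moment bound and $h_j\ge0$.

In (b), the event requires $\sum_{i\in I}h_i(Y_i-\mathbb EY_i)<-7L/8$. This has probability at most $e^{-49L/32}\le e^{-L}$.

In (c), the variables $\xi_i=S_ih_i(Y_i-b(X_i))$ are independent and lie in intervals of length $h_i$. Moreover,
$$\sum_i\mathbb E\xi_i\le-\eta\sum_ih_iv(X_i)=-\eta\sqrt L\,|v|_N\le-3L.$$
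The event requires $\sum_i\xi_i>-2L$, which has probability at most $e^{-2L}$. $\Box$

**Reversal.** We verify (E). Fix $x$ and $s\in(0,1]$, since other cutoffs are trivial. Conditional on all $(X_i,U_i)$, the probability that $\hat m(x)\ge s$ is
$$\pi(I)=\Big(1-\frac\delta2\Big)\mathbb E\,\Phi(W_I)+\frac\delta2\Big(1-\frac{|I|}N\Big),\qquad\text{where }\ \Phi(W)=1-\prod_{f:\,f(x)\ge s}\big(1-W(f)\big).$$
Let $I'=I\cup\{j\}$ be as in (E), and put $t=\mu_j$. Define $V_I$ and $V_{I'}$ in the same way as $W_I$ and $W_{I'}$, but with $u$ restricted to $u\ge t$. We make three comparisons.

First, $W_{I'}\le V_{I'}$, so $\Phi(W_{I'})\le\Phi(V_{I'})$.

Second, condition further on the labels in $I$. For $u\ge t$, Lemma 2(a) applies to $A(u,g)$. It also applies to $B(f,u,g)$, whose weight at $X_j$ vanishes unless $f(X_j)\ge u\ge t$. The mean of a minimum is at most the minimum of the means. Hence each $V_{I'}(f)$ is weakly increasing in $Y_j$ and has conditional mean at most $V_I(f)$. By the association inequality,
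$$\mathbb E\prod_f\big(1-V_{I'}(f)\big)\ge\prod_f\mathbb E\big(1-V_{I'}(f)\big)\ge\prod_f\big(1-V_I(f)\big),$$
where the products run over $f$ with $f(x)\ge s$. Averaging over the labels in $I$ gives $\mathbb E\Phi(V_{I'})\le\mathbb E\Phi(V_I)$.

Third, $V_I=W_I$ unless $A_I(u,g)<1$ for some $u<t$ and some $g$. Everyone in $I$ has risk at least $t$. By Lemma 2(b), this exception has probability at most $(N+1)|\mathcal F|e^{-L}\le\delta/(8N)$.

Together these give $\mathbb E\Phi(W_{I'})\le\mathbb E\Phi(W_I)+\delta/(8N)$. Therefore
$$\pi(I')-\pi(I)\le\frac\delta{8N}-\frac\delta{2N}<0,$$
which proves part 1.

**Accuracy.** Let $I$ be the actual searched set, and consider the first branch.

Suppose $f\le m$. Given all $(X_i,S_i)$, the observed labels are independent with means $m(X_i)\ge f(X_i)$. By Lemma 2(b), we have $B_I(f,u,g)\ge1$ for all such $f$ and all $u,g$, except with probability at most $(N+1)|\mathcal F|^2e^{-L}\le\delta/8$. Outside that exception, every $f\le m$ is retained, so $\hat m\ge\underline m$.

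Now suppose $\|(f-g)_+\|>\varepsilon_1$ for some $g\in\mathcal F$ with $g\ge m$. Since $N\varepsilon_1^2=50L/\eta^2$, Chernoff's bound shows that, except with probability at most $e^{-L}$,
$$|(f-g)_+|_N^2\ge\frac{25L}{\eta^2}=\frac{25}9\rho^2.$$
Condition on features for which this holds. Let $u$ be the smallest point of $G$ with $|(u-g)_+|_N\ge\rho$. It exists because $f\le1$, and it is positive because $g\ge0$. By minimality and $\rho\ge3$,
$$|(u-g)_+|_N\le\rho+N^{-1/2}\le\tfrac43\rho.$$
Since $(f-g)_+1\{f<u\}\le(u-g)_+$, it follows that
$$\big|(f-g)_+1\{f\ge u\}\big|_N^2\ge\tfrac{25}9\rho^2-\tfrac{16}9\rho^2=\rho^2.$$
The level $u$ depends only on the features, and $g\ge m$. Lemma 2(c) therefore applies to both $A_I(u,g)$ and $B_I(f,u,g)$. Thus $W_I(f)\le2e^{-L}$, except with conditional probability at most $2e^{-2L}$.

In total, $f$ is retained with probability at most $e^{-L}+2e^{-2L}+2e^{-L}\le4e^{-L}$. The probability that any such $f$ is retained is at most $4|\mathcal F|e^{-L}\le\delta/4$. If none is retained, then $\hat m\le\overline m_{\varepsilon_1}$.

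Including the second branch, the failure probability is at most $\delta/8+\delta/4+\delta/2<\delta$. $\Box$

### A.2 Proof of Corollary 2

Throughout, $N$ is large and $r=(K\log N/N)^{1/(2\gamma+d)}$. The constant $K$ is chosen separately for each bound.

**Upper bound.** Let $H=d\,r^{\gamma-2}$. For $m\in\mathcal H_\beta$ and $x\in\mathcal D$, let $P_x$ be the first-order Taylor polynomial of $m$ at $x$, or the constant $m(x)$ if $\beta\le1$. Then
$$|m(z)-P_x(z)|\le d\,|z-x|^\gamma\le H\big(r^2+|z-x|^2\big).$$
Consider the quadratics $q(z)=P(z)\pm H|z|^2$, where $P$ is affine with coefficients in $N^{-1}\mathbb Z\cap[-N^3,N^3]$. Let $\mathcal F$ consist of these functions clipped to $[0,1]$. Apply Theorem 2 with $\delta=1/N$. Since $\log|\mathcal F|=O(\log N)$, we have $\varepsilon_1^2\le C\log N/N$ with $C$ independent of $K$.

Rounding the coefficients changes an affine function by at most $(d+1)/N\le Hr^2$ on the cube. So there are quadratics $q^+$ and $q^-$ in our family within $Hr^2$ of
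$$P_x(z)\pm H\big(2r^2+|z-x|^2\big).$$
They satisfy $q^-\le m\le q^+$, and clipping preserves these inequalities. In particular, $\underline m(x)\ge m(x)-3Hr^2$.

Let $g$ be the clipped version of $q^+$. Suppose $f\in\mathcal F$ is the clipped version of $q$ and $f(x)\ge m(x)+6Hr^2$. Then $q(x)\ge f(x)$. On the half-ball
$$\{z:|z-x|\le r,\ \nabla(q-P_x)(x)\cdot(z-x)\ge0\},$$
we have $q\ge P_x+5Hr^2$ and $q^+\le P_x+4Hr^2$. For large $N$, the half-ball lies in the cube and both bounds lie in $(0,1)$. Thus $f-g\ge Hr^2=d\,r^\gamma$ there.

It follows that $\|(f-g)_+\|^2\ge C'r^{2\gamma+d}=C'K\log N/N$, where $C'>0$ depends only on $d$. This exceeds $\varepsilon_1^2$ once $K$ is large. Hence $\overline m_{\varepsilon_1}(x)\le m(x)+6Hr^2$ for all $x\in\mathcal D$, and the expected error is at most $6d\,r^\gamma+1/N$.

**Lower bound.** Choose $J\asymp r^{-d}$ points $x_j\in\mathcal D$ whose balls of radius $r$ are disjoint. Let $\varphi$ be a smooth function supported in the unit ball with $0\le\varphi\le\varphi(0)=1$. Define
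$$f_j(z)=\begin{cases}\frac12+\lambda r^\beta\varphi\big((z-x_j)/r\big)&\text{if }\beta\le2,\\[2pt]\frac12+\lambda\big(r^2-|z-x_j|^2\big)&\text{if }\beta>2.\end{cases}$$
For a small constant $\lambda>0$, every $f_j$ belongs to $\mathcal H_\beta$. In both cases, $\Delta_j=(f_j-\frac12)_+$ is supported in the $j$th ball and attains its maximum $\lambda r^\gamma$ at $x_j$.

Suppose a bias-reversing learner has worst-case expected error at most $\lambda r^\gamma/20$. Let
$$\mathcal E=\Big\{\max_j\hat m(x_j)\ge\tfrac12+\tfrac12\lambda r^\gamma\Big\},\qquad Q_0=Q_{1/4,\,1/2},\qquad Q_j=Q_{1/4,\,1/2+\Delta_j}.$$
Markov's inequality gives $Q_0(\mathcal E)\le1/10$. It also shows that $\hat m(x_j)\ge\frac12+\frac12\lambda r^\gamma$ with probability at least $9/10$ under hit rate $f_j$ and any search rate at least $\eta$. Lemma 1 with $\kappa=1/4$, together with reversal, then gives $Q_j(\mathcal E)\ge9/10$ for every $j$.

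Under $Q_0$, the product of the likelihood ratios of $Q_j$ and $Q_l$ has mean $(1+\int\Delta_j\Delta_l\,d\nu)^N$. This equals one for $j\ne l$. The mixture $\bar Q=J^{-1}\sum_jQ_j$ therefore satisfies
$$\chi^2(\bar Q\,\|\,Q_0)\le J^{-1}\exp\big(N\max_j\|\Delta_j\|^2\big)\le J^{-1}N^{C''K},$$
with $C''$ independent of $K$. For small $K$, this tends to zero. That contradicts $\bar Q(\mathcal E)-Q_0(\mathcal E)\ge4/5$. $\Box$

### A.3 Proof of Proposition 3

Take $\kappa=1/4$ in Lemma 1, so that $t'\le1/16$. For any $g:\{-1,1\}^d\to[1/4,3/4]$, define
$$p_g=\frac14\cdot\frac{1/4-t'}{g-t'}\in\Big[\frac1{16},\frac14\Big].$$
Let $M(g,x)$ be the expected prediction at $x$ under $Q_{p_g,g}$. If $f\le g$, then Lemma 1 with $p=p_g$ gives $p'=p_f$. Reversal in expectation thus implies $M(f,x)\le M(g,x)$.

For arbitrary $f$ and $m$, put $g=\max(f,m)$. The samples under $Q_{p_g,g}$ and $Q_{p_m,m}$ can be coupled to agree unless some $X_i$ lies in $\{f>m\}$. Hence
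$$M(f,x)\le M(g,x)\le M(m,x)+N\,\nu(f>m).\tag{2}$$

Draw $x\sim\nu$, $\alpha\sim\mathcal N(0,1)$ and $\theta\sim\mathcal N(0,I_d/d)$ independently. Set
$$m=m_{\alpha,\theta},\qquad f=m_{\alpha-1,\ \theta+2x/d}.$$
The inequality $f(z)>m(z)$ requires $x\cdot z>d/2$. Hoeffding's inequality therefore gives $\nu(f>m)\le e^{-d/8}$. At $z=x$, however, the index of $f$ exceeds that of $m$ by one. With $Z\sim\mathcal N(0,2)$,
$$\mathbb E[f(x)-m(x)]=\mathbb E[\psi(Z+1)-\psi(Z)]=:\Gamma.$$
The constant $\Gamma$ is positive because $\psi$ is weakly increasing and nonconstant.

Let $R$ be the supremum in the proposition. By Jensen's inequality, $\mathbb E(M(m,x)-m(x))^2\le R$. Given $x$, the density of the shifted parameters relative to the original ones has second moment $\exp(1+d\,|2x/d|^2)=e^5$. The Cauchy–Schwarz inequality then gives
$$\mathbb E|M(f,x)-f(x)|\le e^{5/2}\sqrt R.$$
Taking expectations in (2), we obtain
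$$\Gamma\le(1+e^{5/2})\sqrt R+Ne^{-d/8}.$$
If $N\le(\Gamma/2)e^{d/8}$, then $R\ge\Gamma^2/\big(4(1+e^{5/2})^2\big)$. This last quantity is smaller than $\Gamma/2$, so we may take it as $b$. $\Box$
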